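# A Perfect Sampler for the Q-Ising at a Temperature Independent of Q

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact sampling from the posterior of the Q-Ising on a square lattice with $n$ vertices, a model of grey-scale image restoration. Yamamoto, Kijima and Matsui proved that monotone coupling from the past takes expected time $O(n\log n)$ when the inverse temperature satisfies $\beta=O(1/Q^2)$. For Gaussian noise with parameter $\alpha$, they proved the same when $\alpha\ge 8Q^2\beta+3\ln(Q/2)$. We show that for every log-concave noise and every observed image it suffices that $\beta\le\beta_0$, where $\beta_0$ is an absolute constant. For this sampler the condition is optimal up to the value of $\beta_0$, and log-concavity cannot be dropped. For Gaussian noise we obtain the condition $\beta\le c_0(1+\alpha/Q)$, under which the expected number of updates is $O((1+\beta/\alpha)\,n\log(Qn))$ with an absolute implied constant. The proof compares the posterior, at every length scale, with an unconstrained integer-valued field whose local fields are chosen adaptively.

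## 1 Introduction

A Gibbs sampler stopped at a fixed time only approximates its target distribution. The *coupling from the past* (CFTP) of Propp and Wilson [18] removes this error: it decides by itself when to stop, and it returns an exact sample. For a monotone chain its cost is governed by the mixing time.

In this paper we apply it to the *Q-Ising*, a prior for images with $Q$ grey levels in which neighbouring levels $i,j$ cost energy $\beta(i-j)^2$. Geman and Geman [12] introduced the Gibbs sampler for Bayesian image restoration, and Gibbs [13] obtained $O(n\log n)$ convergence bounds for binary and for continuous grey levels. Yamamoto, Kijima and Matsui [20] treated discrete levels. They showed that monotone CFTP takes expected time $O(n\log n)$ in two cases:

- the noise is vertex-independent and $\beta\le(\ln(8Q)-\ln(8Q-1))/(2Q)$;
- the noise is Gaussian with variance $1/(2\alpha)$, and $\alpha\ge8Q^2\beta+3\ln(Q/2)$.

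The binary case is now well understood. Ding, Song and Sun [9] proved strong spatial mixing for the Ising model with arbitrary fields at all temperatures above the critical one. Strong spatial mixing on the lattice in turn yields linear-time perfect samplers [2, 10]. The correlation inequality of [9] has recently been extended to a class of even ferromagnets [1]. To our knowledge, these results do not give a range of $\beta$ that is uniform in $Q$ and in the noise level.

**Remark 1.** *Such a range is also out of reach of the single-site path coupling in [20]. That argument essentially needs $8\beta$ times the conditional variance of a pixel to be less than one. For continuous levels this variance is at most $1/(2\alpha+8\beta)$. For integer levels it can be slightly larger, so the argument fails at any fixed $\beta$ once $\alpha$ is small and $Q$ is large. In that limit the prior approaches the discrete Gaussian model. Its high-temperature equilibrium behaviour was analysed by Fröhlich and Spencer [11] and by Bauerschmidt, Park and Rodriguez [8], and the dynamics of its hierarchical version by Bauerschmidt and Bodineau [5]. The posterior has, in addition, a floor, a ceiling and an arbitrary convex potential at every vertex.*

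We call the noise *log-concave* if the likelihood $w(j)$ of each observed pixel is a log-concave function of the true level $j$. We call it *$\alpha$-log-concave* if $w(j)e^{\alpha j^2}$ is log-concave. Gaussian, Laplace, Poisson and bounded uniform noise are all log-concave. Running time is counted in single-vertex updates, each of which takes $O(Q)$ arithmetic operations. Our main theorems concern the same sampler as [20].

**Theorem 1.1 (log-concave noise).** *There are absolute constants $\beta_0,C>0$ with the following property. For every $Q$, every log-concave vertex-independent noise, every observed image, and every*
$$0<\beta\le\beta_0,$$
*monotone CFTP samples the posterior exactly in expected time at most $CKn\ln(Qn)$, where $K=e^{16\beta Q^2}$. In particular, the expected time is $O(n\log n)$ for each $Q$. If the noise is $\alpha$-log-concave with $\alpha>0$, one may take $K=\min\{1+\beta/\alpha,\ e^{16\beta Q^2}\}$.*

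**Theorem 1.2 (Gaussian noise).** *There are absolute constants $c_0,C>0$ with the following property. For every $Q$, every observed image in $\{1,\dots,Q\}^n$, and all $\alpha,\beta>0$ with*
$$\beta\le c_0\,(1+\alpha/Q),$$
*monotone CFTP samples the posterior exactly in expected time at most $C(1+\beta/\alpha)\,n\ln(Qn)$.*

**Remark 2.** *Let $Q\ge2$. If every likelihood is proportional to the indicator of $\{1,2\}$, the posterior is the zero-field Ising model with coupling $\beta/2$. When the coupling exceeds an absolute constant, the Gibbs sampler on a square with free boundary needs time $e^{\Omega(\sqrt n)}$ [19]. Hence only the value of $\beta_0$ can be improved in the condition of Theorem 1.1. The indicator of $\{1,Q\}$ gives coupling $\beta(Q-1)^2/2$, so without log-concavity this sampler cannot go beyond the order $1/Q^2$.*

*We do not compute $\beta_0$ or $c_0$. Our gain over [20] is in the dependence on $Q$ and $\alpha$, and for small $Q$ the explicit conditions of [20] may cover parameters that ours do not. We do not claim that the term $\alpha/Q$ is optimal.*

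The proof uses the Polchinski flow and the multiscale Bakry–Émery method of Bauerschmidt and Bodineau [6]; see the survey [7]. The initial smoothing is a variant of those in [4, 8], and the decay of a periodic potential under coarse-graining is the Kosterlitz–Thouless mechanism of [8, 11]. We prove the form of this decay that we need. The main new step is Proposition 4.6, which transfers it to arbitrary log-concave weights. The error of the transfer is proportional to the convexity that the weights contribute, and is absorbed by that convexity.

## 2 The probability model and the Markov chain

### 2.1 The probability model

Let $G=(V,E)$ be a connected subgraph of $\mathbb Z^2$ with $n\ge2$ vertices, for example a rectangle, and let $[Q]=\{1,\dots,Q\}$. Fix the observed image $y$. Let $w_v(j)$ be the likelihood of $y(v)$ when the true level at $v$ is $j$, and put $w_v=0$ outside $[Q]$. By Bayes' formula the posterior is
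$$\mu(x)\propto\exp\Big(-\beta\sum_{uv\in E}(x(u)-x(v))^2\Big)\prod_{v\in V}w_v(x(v)).$$
Log-concavity means that the support of $w_v$ is a nonempty interval and $w_v(j)^2\ge w_v(j-1)w_v(j+1)$. For Gaussian noise, $w_v(j)=e^{-\alpha(j-y(v))^2}$ on $[Q]$, which is $\alpha$-log-concave. The state space $\Xi$ is the product of the supports.

### 2.2 The Markov chain

From a state $x$, the Gibbs sampler picks $v\in V$ uniformly and resets $x(v)$ to $j$ with probability proportional to
$$w_v(j)\exp\Big(-\beta\sum_{u:\,uv\in E}(j-x(u))^2\Big).\tag{1}$$
We write $P_v^x$ for the cumulative distribution function of (1). The chain is ergodic and reversible with respect to $\mu$. Its mixing time $t_{\rm mix}(\epsilon)$ is the least $t$ such that, from every start, the law after $t$ steps is within total variation distance $\epsilon$ of $\mu$.

## 3 The Perfect Sampler

This section recalls the sampler of [18, 20].

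### 3.1 The monotone coupling from the past

For $v\in V$ and $\lambda\in[0,1)$, the update $\phi(x,v,\lambda)$ replaces $x(v)$ by the $j$ with $P_v^x(j-1)\le\lambda<P_v^x(j)$. Order $\Xi$ coordinatewise, and attach an independent uniform pair $(v,\lambda)$ to each negative time. For $T=1,2,4,\dots$, run the updates from time $-T$ to time $0$, starting from the largest and from the smallest state. Stop when the two results agree, and output the common state.

**Theorem 3.1 (Propp and Wilson [18]).** *If $\phi$ is order preserving, this algorithm stops almost surely and its output has law $\mu$.*

### 3.2 The monotone Markov chain

**Lemma 3.2.** *The update $\phi$ is order preserving, and the expected running time of the sampler is $O(1+t_{\rm mix}(1/(4Qn)))$.*

*Proof.* If $x\ge x'$, the ratio of the weights (1) for $x$ and for $x'$ is nondecreasing in $j$. Hence $P_v^x\le P_v^{x'}$, and $\phi$ preserves the order.

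Run the two extreme states for $t=1+t_{\rm mix}(1/(4Qn))$ steps, obtaining $X\ge X'$. Then
$$\Pr(X\ne X')\le\sum_v\mathbb E[X(v)-X'(v)]\le nQ\cdot\frac2{4Qn}=\frac12 .$$
So disjoint blocks of $t$ updates, independently, map all of $\Xi$ to one state with probability at least $1/2$. The least sufficient $T$ therefore has mean at most $2t$, and doubling costs a constant factor. $\square$

## 4 Expected Running Time

By Lemma 3.2 it remains to bound the mixing time. Sections 4.1–4.4 prove the following lemma.

**Lemma 4.1.** *Under the hypotheses of Theorem 1.1, $t_{\rm mix}(\epsilon)\le CKn\ln(Qn/\epsilon)$ for $0<\epsilon<1$.*

Put $p=\sqrt\beta$. The letters $C,c$ denote positive absolute constants that may change from line to line. They depend neither on $p$ nor on an exponent $q\ge2$ introduced below. We first fix $q$ large, in the proof of Proposition 4.6, and then take $p$ small. This determines $\beta_0\le1$.

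The norm $|\cdot|$ is Euclidean, and products and quotients of vectors are taken coordinatewise. We write $e\sim e'$ for distinct edges with a common endpoint. Let $d$ be the graph distance on $V\cup E$ in which each edge is joined to its two endpoints. A ball of radius $l\ge1$ has at most $Cl^2$ points, so
$$\sum_{i'\in V\cup E}e^{-\delta d(i,i')}\le C\delta^{-2}\qquad(0<\delta\le2).\tag{2}$$

### 4.1 Smoothing the grey levels

Given $x\sim\mu$, attach to each edge $e=uv$ an independent normal variable $z_e$ with mean $p(x(u)+x(v))/2$ and variance $1/8$. The joint density of $(x,z)$ is proportional to
$$\prod_v w_v(x(v))\exp\Big(-2\sum_{e\ni v}(px(v)-z_e)^2\Big).$$
Let $a_v\in\mathbb R^E$ equal $1/\deg v$ on the edges at $v$ and $0$ elsewhere. Set
$$t_v=\langle a_v,z\rangle,\qquad k_v=4\deg v,\qquad L(z)=2\sum_v\sum_{e\ni v}(z_e-t_v)^2 .$$
Given $z$, the variables $px(v)$ are independent with laws $\mu_{v,t_v}$, where $\mu_{v,t}(pj)\propto w_v(j)e^{-k_v(pj-t)^2/2}$. The density of $z$ is proportional to $e^{-S_0}$, where
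$$S_0(z)=L(z)+\sum_vU_v(t_v),\qquad U_v(t)=-\ln\sum_jw_v(j)e^{-k_v(pj-t)^2/2}.$$

We compare $\mu_{v,t}$ with the law $\nu_{k,t}(pj)\propto e^{-k(pj-t)^2/2}$ on all of $p\mathbb Z$. Define the $p$-periodic function $A_k$ by
$$e^{-A_k(t)}=\sum_{j\in\mathbb Z}e^{-k(pj-t)^2/2}=\sqrt{\frac{2\pi}{kp^2}}\Big(1+2\sum_{l\ge1}e^{-2\pi^2l^2/(kp^2)}\cos\frac{2\pi lt}p\Big).$$
The second equality is Poisson summation. It shows that, for small $p$ and $4\le k\le18$,
$$A_k'(t)\text{ and its derivatives in }(t,k)\text{ of order at most }6\text{ are bounded by }p.\tag{3}$$
The law $\nu_{k,t}$ has mean $t-A_k'(t)/k$ and variance $1/k-A_k''(t)/k^2\le1$.

**Proposition 4.2.** *Each $\mu_{v,t}$ has variance at most $1$. Moreover, with $\gamma=c/K\le1$, there are smooth functions $\vartheta_v$ such that $\gamma\le\vartheta_v'\le1$ and*
$$U_v'(t)=k_v\vartheta_v(t)+A_{k_v}'(t-\vartheta_v(t)),\qquad U_v''(t)\ge A_{k_v}''(t-\vartheta_v(t))+3\vartheta_v'(t).\tag{4}$$

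*Proof.* Write $k=k_v$, and let $m$ and $\sigma^2$ be the mean and variance of $\mu_{v,t}$. By (3) there is a unique $\vartheta=\vartheta_v(t)$, smooth in $t$, such that $\nu_{k,t-\vartheta}$ has mean $m$. Since $U_v'=k(t-m)$, the first part of (4) holds.

Let $\sigma_{k'}^2$ be the variance of the law $\nu_{k',t'}$ that has mean $m$. Differentiating the equation that defines $\vartheta$ gives
$$\vartheta'=1-\sigma^2/\sigma_k^2\le1.$$

We use the crossing argument of Karlin and Novikoff [14]. Suppose that $\nu=\nu_{k',t'}$ has mean $m$ and that the ratio $\mu_{v,t}/\nu$ is log-concave. The ratio exceeds $1$ exactly on a finite interval $I$ of $p\mathbb Z$. Given a convex function $\psi$, choose an affine function $\ell$ with $\psi\le\ell$ on $I$ and $\psi\ge\ell$ on the rest of $p\mathbb Z$. Then
$$\mu_{v,t}(\psi)-\nu(\psi)=\sum(\psi-\ell)(\mu_{v,t}-\nu)\le0.$$

First take $k'=k$ and $\psi(u)=u^2-(u-pQ)_+^2$. Since $m\in[p,pQ]$, we have $t'\in[0,pQ+p]$. Hence
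$$\sigma_k^2-\sigma^2\ge\nu([pQ+1,pQ+2])\ge ce^{-8(pQ+2)^2}\ge ce^{-16\beta Q^2}.$$
If $w_v$ is $\alpha$-log-concave, we may also take $k'=k+2\min\{1,\alpha/\beta\}$ and $\psi(u)=u^2$, which gives $\sigma^2\le\sigma_{k'}^2$. By (3), the derivative of $\sigma_k^2$ in $k$ at fixed $m$ is $-k^{-2}+O(p)\le-c$. Thus $\sigma_k^2-\sigma^2\ge c\min\{1,\alpha/\beta\}$.

These bounds give $\sigma^2\le1$ and $\vartheta'\ge c/K$. The second part of (4) follows by differentiating the first, since $k-A_k''\ge3$. $\square$

Freezing each $\vartheta_v$ at a value $\theta_v$ leads to the *periodic potential*
$$R_0(z,\theta)=L(z)+\sum_v\big(k_v\theta_vt_v+A_{k_v}(t_v-\theta_v)\big),\qquad\theta\in\mathbb R^V.$$
Gradients and Hessians are always taken in $z$. The entries of $\operatorname{Hess}R_0$ are bounded by $C$. Its off-diagonal entries lie in $[-3,-1/2]$ when $e\sim e'$, and vanish otherwise.

### 4.2 The flow

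We collect standard facts about the Polchinski flow; see [7]. Let $H_0$ be $S_0$ or $R_0(\cdot,\theta)$, and let $B$ be a standard Brownian motion in $\mathbb R^E$. Put
$$H_s(z)=-\ln\mathbb E\,e^{-H_0(z+B_s)},\qquad\text{so that}\qquad\partial_sH_s=\tfrac12\Delta H_s-\tfrac12|\nabla H_s|^2 .$$
This defines $S_s$ and $R_s$. The function $e^{-S_s}$ is a finite mixture of Gaussians with a common covariance. The function $R_s$ is a quadratic polynomial in $(z,\theta)$ plus a function with bounded derivatives. So all derivatives of order at least two are bounded on bounded intervals of $s$, by constants that may depend on the instance. This justifies the stochastic calculus below.

Fix $\tau>0$ and a starting point $Z_\tau=z$. Let $s$ *decrease* from $\tau$ to $0$, put $r=\tau-s$, and solve
$$dZ_s=-\nabla H_s(Z_s)\,dr+dB_r .$$
Given $Z_s=z$ and $s'<s$, the density of $Z_{s'}$ at $z'$ is proportional to
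$$\exp\Big(-H_{s'}(z')-\frac{|z-z'|^2}{2(s-s')}\Big).\tag{5}$$
Martingales and drifts refer to the time $r$, while a dot denotes $d/ds$. We write $\mathbb E_s$ for expectation given the path on $[s,\tau]$.

By Itô's formula, $\nabla H_s(Z_s)$ is a martingale and $M_s=\operatorname{Hess}H_s(Z_s)$ has drift $M_s^2$. Let $F_s$ be the derivative of $Z_s$ with respect to the starting point in a direction $f$. It solves
$$\dot F_s=M_sF_s,\qquad F_\tau=f .$$
It follows that $\dot F_s$ is a martingale, so $\dot F_s=\mathbb E_s[M_0F_0]$. Consequently, for every adapted process $X$ with $X$ and $\dot X$ bounded,
$$\mathbb E\int_0^\tau\langle\dot F_s,\dot X_s\rangle\,ds+\mathbb E\langle M_0F_0,X_0\rangle=\langle M_\tau f,X_\tau\rangle.\tag{6}$$

Let $\chi(s)\ge0$ be the least number such that $\operatorname{Hess}H_s\succeq-\chi(s)I$ everywhere. Call $\tau$ *good* if $\int_0^\tau\chi\le\ln2$. Suppose that $\tau$ is good and $s'<s\le\tau$. Then $u_s(z)=\mathbb E[u(Z_{s'})\mid Z_s=z]$ satisfies
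$$|\nabla u_s|\le2\,\mathbb E_s|\nabla u(Z_{s'})|,\qquad|\nabla u_s|\le\sqrt{2/(s-s')}\,\|u\|_\infty.\tag{7}$$
The first bound holds because the map $Z_s\mapsto Z_{s'}$ is $2$-Lipschitz. For the second, (5) gives $\nabla u_s=\operatorname{Cov}_s(u(Z_{s'}),Z_{s'})/(s-s')$. Taking $u$ linear shows that $\operatorname{Cov}_s(Z_{s'})\preceq2(s-s')I$, and Cauchy–Schwarz completes the argument.

We also need two facts about matrices. For a symmetric matrix $M$ and vectors $\xi,g,h$, direct expansion gives
$$\langle\xi h,M(\xi g)\rangle=\langle M\xi,\xi gh\rangle+\mathcal D_{M,\xi}(g,h),\tag{8}$$
where
$$\mathcal D_{M,\xi}(g,h)=\sum_{\{e,e'\}}(-M_{ee'})\,\xi_e\xi_{e'}(g_e-g_{e'})(h_e-h_{e'}).$$
Call $M$ *attractive* if its off-diagonal entries are nonpositive. In that case (8) with $\xi=\mathbf 1$ gives $M\succeq-\|M\mathbf 1\|_\infty I$. If the matrices $M_s$ are attractive, $\dot\xi_s=M_s\xi_s$ and $\xi_\tau=\mathbf 1$, then the comparison principle for cooperative linear equations shows that $\xi_s$ is positive and
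$$\|\ln\xi_s\|_\infty\le\int_s^\tau\|M_{s'}\mathbf 1\|_\infty\,ds'.\tag{9}$$

### 4.3 The periodic potential

In this subsection $H=R(\cdot,\theta)$. Since $\operatorname{Hess}R_0$ is attractive, the density (5) with $s'=0$ is log-supermodular. By the FKG inequality for densities [15], its coordinates have nonnegative covariances. Hence
$$\operatorname{Hess}R_s=I/s-\operatorname{Cov}_s(Z_0)/s^2$$
is attractive. Define
$$\kappa(s)=\sup_{z,\theta}\|(\operatorname{Hess}R_s)\mathbf 1\|_\infty,\qquad\delta_s=\frac{c_1}{\sqrt{1+s}},$$
where $c_1\le1$ is a small absolute constant. Note that $\chi\le\kappa$. We begin with an exponential-weight estimate of Agmon type.

**Proposition 4.3.** *Suppose that $\int_0^\tau\kappa\le\ln2$. Let $\omega\in(0,\infty)^E$ be such that $\ln\omega$ is $\delta_\tau$-Lipschitz for $d$. Then, for $s\le\tau$,*
$$\mathbb E|\omega F_s|^2\le C|\omega f|^2,\qquad|\omega M_\tau f|\le\frac C{1+\tau}|\omega f| .$$

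*Proof.* Let $\xi$ be the process $F$ for the direction $\mathbf 1$. By (9), its entries lie in $[1/2,2]$. Put $g=F/\xi$ and $h_s=\omega^2(g_s-sf/\tau)$, so that $h_\tau=0$. Apply (6) to $F$ with $X=\xi h$, and to $\xi$ with $X=Fh$. Subtracting and using (8), we get
$$\mathbb E\int_0^\tau\langle\xi^2\omega^2\dot g,\ \dot g-f/\tau\rangle\,ds+\mathbb E\,\mathcal D_{M_0,\xi_0}(g_0,\omega^2g_0)=0.$$
The integrand is at least $|\omega\dot g|^2/8-2|\omega f|^2/\tau^2$. The identity
$$(g_e-g_{e'})(\omega_e^2g_e-\omega_{e'}^2g_{e'})=(\omega_eg_e-\omega_{e'}g_{e'})^2-(\omega_e-\omega_{e'})^2g_eg_{e'}$$
shows that $\mathcal D_{M_0,\xi_0}(g_0,\omega^2g_0)\ge-C\delta_\tau^2|\omega g_0|^2$. Therefore $J=\tau\,\mathbb E\int_0^\tau|\omega\dot g|^2ds$ satisfies
$$J\le16|\omega f|^2+Cc_1^2\,\mathbb E|\omega g_0|^2 .$$
Since $g_\tau=f$, Cauchy–Schwarz gives $\mathbb E|\omega g_s|^2\le2|\omega f|^2+2J$. For small $c_1$ these two inequalities yield $J\le C|\omega f|^2$, and the first claim follows.

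The second claim follows from the first. Use $M_\tau f=\mathbb E[M_0F_0]$ when $\tau\le1$, and $\tau M_\tau f=f-\mathbb EF_0$ when $\tau\ge1$. $\square$

The next proposition is where the exponent $2$ in (2) is essential.

**Proposition 4.4.** *For every $q\ge2$, if $p$ is small enough in terms of $q$, then $\kappa(s)\le\sqrt p\,(1+s)^{-q}$ for all $s\ge0$.*

*Proof.* It suffices to prove the bound on every interval $[0,\tau]$ with $\int_0^\tau\kappa\le\ln2$. Indeed, that integral is then at most $\sqrt p<\ln2$, so by continuity it never reaches $\ln2$. All times below lie in such an interval.

Let $\Phi_s=\langle\mathbf 1,\nabla R_s\rangle-\sum_vk_v\theta_v$. Then $\Phi_s(Z_s)$ is a martingale and $\nabla\Phi_s=(\operatorname{Hess}R_s)\mathbf 1$. For a function $\Psi$ write
$$\overline\Psi(z)=\frac1p\int_0^p\Psi(z+t\mathbf 1)\,dt.$$
Periodicity gives $R_s(z+p\mathbf 1)=R_s(z)+p\sum_vk_v\theta_v$, and hence $\overline{\Phi_s}=0$.

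Put $s_j=4^j-1$ and $\omega_{v,j}(e)=\exp(c_12^{-j-1}d(v,e))$. We construct inductively decompositions
$$\Phi_{s_j}=\sum_v\Psi_{v,j},\qquad\sup_z|\omega_{v,j}\nabla\Psi_{v,j}|\le\ell_j,$$
with $\ell_0=Cp$ and $\ell_{j+1}=C\sqrt p\,\ell_j$. For $j=0$ take $\Psi_{v,0}=A_{k_v}'(t_v-\theta_v)$ and use (3).

Given the decomposition at step $j$, let $\Psi_v^\circ=\Psi_{v,j}-\overline{\Psi_{v,j}}$. These functions still sum to $\Phi_{s_j}$, and $|\omega_{v,j}\nabla\Psi_v^\circ|\le2\ell_j$. By Cauchy–Schwarz and (2),
$$\|\Psi_v^\circ\|_\infty\le p\sup_z\|\nabla\Psi_{v,j}\|_1\le Cp\,2^j\ell_j.\tag{10}$$
For $s\in[s_j,s_{j+1}]$ set $\Psi_v^s(z)=\mathbb E[\Psi_v^\circ(Z_{s_j})\mid Z_s=z]$, so that $\Phi_s=\sum_v\Psi_v^s$. For the flow started at time $s$ we have $\langle f,\nabla\Psi_v^s\rangle=\mathbb E\langle F_{s_j},\nabla\Psi_v^\circ(Z_{s_j})\rangle$. Proposition 4.3 with the weight $1/\omega_{v,j}$ therefore gives
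$$|\omega_{v,j}\nabla\Psi_v^s|\le C\ell_j.\tag{11}$$
Define $\Psi_{v,j+1}=\Psi_v^{s_{j+1}}$. Since $s_{j+1}-s_j=3\cdot4^j$, (7) and (10) give $|\nabla\Psi_{v,j+1}|\le Cp\,\ell_j$. As $\omega_{v,j+1}^2=\omega_{v,j}$, Cauchy–Schwarz gives
$$|\omega_{v,j+1}\nabla\Psi_{v,j+1}|^2\le|\omega_{v,j}\nabla\Psi_{v,j+1}|\,|\nabla\Psi_{v,j+1}|\le Cp\,\ell_j^2 .$$
This completes the induction.

Summing the coordinate bounds from (11) over $v$ and using (2), we obtain $\kappa(s)\le C4^j\ell_j\le Cp(C\sqrt p)^j$ on $[s_j,s_{j+1}]$. For small $p$ this is at most $\sqrt p\,4^{-q(j+1)}\le\sqrt p\,(1+s)^{-q}$. $\square$

In particular, Proposition 4.3 holds for every $\tau$. We need one more estimate. For $i\in E\cup V$, let $\partial_i$ denote differentiation in $z_i$ or $\theta_i$, respectively. Put $\eta_s=2\sqrt p\,(1+s)^{1-q}$.

**Proposition 4.5.** *Let $\|\xi-\mathbf 1\|_\infty\le\eta_s$ and $e\in E$. Regard $u=((\operatorname{Hess}R_s)\xi)_e$ as a function of $(z,\theta)$. Then, with $b_s=C(1+s)^4\eta_s^{1/8}$,*
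$$|\partial_iu|\le b_se^{-c\delta_sd(e,i)},\qquad|\partial_i\partial_{i'}u|\le b_se^{-c\delta_s(d(e,i)+d(e,i'))}.$$

*Proof.* By (3), the partial derivatives of $R_0$ of orders $1$ to $6$ are $C$-Lipschitz in $z$, and those of orders $2$ to $6$ are bounded by $C$. By the definition of $R_s$, each of its partial derivatives is a signed sum, over partitions of the indices, of joint cumulants of derivatives of $R_0$ at $Z_0$, given $Z_s=z$.

By (7), a centred $C$-Lipschitz function of $Z_0$ is a stochastic integral over a time $s$ with integrand bounded by $2C$. Its $L^6$ norm is therefore at most $C\sqrt s$. So the derivatives of $R_s$ of orders $2$ to $6$ are bounded by $C(1+s)^3$.

Next, $\partial_iR_s=\mathbb E_s[\partial_iR_0(Z_0,\theta)]$. Differentiate this in $z_e$ and apply Proposition 4.3, with $f$ the unit vector at $e$ and $\omega=\exp(\delta_sd(e,\cdot))$. Since $\partial_iR_0$ depends only on coordinates within distance $2$ of $i$, we obtain
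$$|\partial_e\partial_iR_s|\le Ce^{-\delta_sd(e,i)}.\tag{12}$$

Landau's inequality states that $\|\psi'\|_\infty^2\le4\|\psi\|_\infty\|\psi''\|_\infty$ for functions on $\mathbb R$. Apply it at most three times, starting from (12). It follows that every derivative of $R_s$ of order at most $5$ containing $\partial_e\partial_i$ is bounded by $C(1+s)^3e^{-\delta_sd(e,i)/8}$.

Now $u=\sum_{e'}\xi_{e'}\partial_e\partial_{e'}R_s$. In each term of a derivative of $u$, use the index farthest from $e$, and then sum over $e'$ by (2). This gives
$$|\partial_{i_1}\cdots\partial_{i_m}u|\le C(1+s)^4\exp\big(-\delta_s\max_ld(e,i_l)/16\big)\qquad(1\le m\le3).\tag{13}$$

On the other hand, (12) and Proposition 4.4 give $|u|\le\kappa(s)+C(1+s)\eta_s\le C(1+s)\eta_s$. By (13) and two applications of Landau's inequality, the first and second derivatives of $u$ are at most $C(1+s)^4\eta_s^{1/4}$. The geometric mean of this bound and (13) proves the claim. $\square$

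### 4.4 Log-concave noise

We now transfer these estimates to the posterior.

**Proposition 4.6.** *If $q$ is a large enough absolute constant and $p$ is small enough, then for all $\tau>0$ and all $z$,*
$$\operatorname{Hess}S_\tau(z)\succeq\Big(\frac c{\gamma^{-1}+\tau}-\frac{\sqrt p}{(1+\tau)^q}\Big)I .$$

*Proof.* From now on $Z$ is the flow of $H=S$. It suffices to treat good $\tau$. Indeed, all smaller times are then good, so the conclusion gives $\int_0^\tau\chi\le\sqrt p<\ln2$. By continuity every $\tau$ is good. We may therefore use (7).

*Step 1: adaptive local fields.* Define the martingales
$$\Theta_{s,v}=\mathbb E_s\,\vartheta_v(t_v(Z_0)),\qquad\Lambda_{s,v}=\mathbb E_s\,\vartheta_v'(t_v(Z_0))\in[\gamma,1].$$
By (7),
$$d\Theta_{s,v}=\langle\Gamma_{s,v},dB\rangle\qquad\text{with}\qquad|\Gamma_{s,v}|\le2\Lambda_{s,v}\le2.\tag{14}$$
We also need an $L^1$ bound, which we obtain by Ledoux's semigroup argument [16]. Condition on the path on $[s,\tau]$, and let $u(Z_0)$ be the sign of $\Theta_{0,v}-\Theta_{s,v}$. The Itô isometry and the second bound in (7) give
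$$\mathbb E_s|\Theta_{0,v}-\Theta_{s,v}|=\mathbb E_s\int_0^s\langle\Gamma_{s',v},\nabla u_{s'}\rangle\,ds'\le2\Lambda_{s,v}\int_0^s\sqrt{2/s'}\,ds'\le6\sqrt s\,\Lambda_{s,v}.\tag{15}$$

*Step 2: comparing the drifts.* Let $W_s=\nabla S_s(Z_s)-\nabla R_s(Z_s,\Theta_s)$. We claim that
$$|W_{s,e}|\le C(1+s)^C\sum_ve^{-\delta_sd(e,v)}\Lambda_{s,v}.\tag{16}$$
Condition again on the path on $[s,\tau]$, and freeze $\theta=\Theta_s$. For $s'\le s$ put
$$W^\theta_{s'}=\nabla S_{s'}(Z_{s'})-\nabla R_{s'}(Z_{s'},\theta),\qquad N^\theta_{s'}=\operatorname{Hess}R_{s'}(Z_{s'},\theta).$$
By Itô's formula, $W^\theta$ has drift $N^\theta W^\theta$. Let $X$ solve $\dot X=N^\theta X$, with $X_s$ the unit vector at $e$. Then $\langle X,W^\theta\rangle$ is a martingale, so $W_{s,e}=\mathbb E_s\langle X_0,W_0^\theta\rangle$.

The second bound of Proposition 4.3 holds at every point $z$, and the weight $\exp(\delta_sd(e,\cdot))$ is admissible at all times $s'\le s$. Gronwall's inequality thus gives $|X_{0,e'}|\le(1+s)^Ce^{-\delta_sd(e,e')}$. By (3) and (4), $W_0^\theta$ is a linear combination of the vectors $a_v$, with coefficients at most $17|\Theta_{0,v}-\theta_v|$ in absolute value. Now (15) gives (16).

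*Step 3: an approximate martingale.* Let $N_s=\operatorname{Hess}R_s(Z_s,\Theta_s)$, and define $\xi$ and $\zeta$ by
$$\zeta_s=\dot\xi_s=N_s\xi_s,\qquad\xi_\tau=\mathbf 1 .$$
By (9) and Proposition 4.4, $\|\xi_s-\mathbf 1\|_\infty\le\eta_s\le1/2$. In Itô's formula for $\zeta$, the two terms $\pm N^2\xi$ cancel. The remaining drift is
$$\rho_s=\Big(-\sum_{e'}W_{s,e'}\,\partial_{e'}N+\sum_{e',v}(\Gamma_{s,v})_{e'}\,\partial_{e'}\partial_vN+\frac12\sum_{v,v'}\langle\Gamma_{s,v},\Gamma_{s,v'}\rangle\,\partial_v\partial_{v'}N\Big)\xi_s ,$$
where $N=\operatorname{Hess}R_s$ and the derivatives are evaluated at $(Z_s,\Theta_s)$. By (14) and (16), every term carries a factor $\Lambda$. Proposition 4.5 and (2) therefore give
$$|\rho_{s,e}|\le C(1+s)^C\eta_s^{1/8}\sum_ve^{-c\delta_sd(e,v)}\Lambda_{s,v}.\tag{17}$$

*Step 4: an energy inequality.* Let $M_s=\operatorname{Hess}S_s(Z_s)$, let $F$ be as in Section 4.2, and put $g=F/\xi$ and $Y=\xi g^2$. Let $\bar g_v=\langle a_v,F_0\rangle/\langle a_v,\xi_0\rangle$. This is a convex combination of the values $g_{0,e}$ with $e\ni v$. Define
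$$\mathcal E=\mathbb E\Big[\int_0^\tau|\dot g_s|^2ds+\sum_{e\sim e'}(g_{0,e}-g_{0,e'})^2+\sum_v\Lambda_{0,v}\,\bar g_v^{\,2}\Big],$$
where the middle sum is over unordered pairs. By (6) with $X=F$,
$$\langle f,M_\tau f\rangle=\mathbb E\int_0^\tau|\dot F|^2ds+\mathbb E\langle F_0,M_0F_0\rangle .$$
For the first term we use $|\dot F|^2=|\xi\dot g|^2+\langle\zeta,\dot Y\rangle$. Integration by parts gives
$$\mathbb E\int_0^\tau\langle\zeta,\dot Y\rangle\,ds=\langle\zeta_\tau,f^2\rangle-\mathbb E\langle\zeta_0,Y_0\rangle+\mathbb E\int_0^\tau\langle\rho,Y\rangle\,ds .$$
For the second term, (4) gives $M_0\succeq N_0+3\sum_v\Lambda_{0,v}a_va_v^{\mathsf T}$. Hence, by (8),
$$\langle F_0,M_0F_0\rangle\ge\langle\zeta_0,Y_0\rangle+\mathcal D_{N_0,\xi_0}(g_0,g_0)+3\sum_v\Lambda_{0,v}\langle a_v,F_0\rangle^2 .$$
When we add these relations, $\mathbb E\langle\zeta_0,Y_0\rangle$ cancels. We have $\xi\ge1/2$, $-(N_0)_{ee'}\ge1/2$ for $e\sim e'$, and $\|\zeta_\tau\|_\infty\le\kappa(\tau)$. Therefore
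$$\langle f,M_\tau f\rangle\ge\frac{\mathcal E}8-\kappa(\tau)|f|^2+\mathbb E\int_0^\tau\langle\rho,Y\rangle\,ds.\tag{18}$$

*Step 5: absorbing the error.* Since $g$ is adapted and $\Lambda$ is a martingale bounded by $1$,
$$\mathbb E[\Lambda_{s,v}g_{s,e}^2]=\mathbb E[\Lambda_{0,v}g_{s,e}^2]\le3\,\mathbb E\big[(g_{s,e}-g_{0,e})^2+(g_{0,e}-\bar g_v)^2+\Lambda_{0,v}\bar g_v^{\,2}\big].$$
Sum this over the pairs $(e,v)$ with $d(e,v)=l$. The first term contributes at most $Cl^2s\,\mathcal E$, and the third at most $Cl^2\mathcal E$.

For the second term, join $e$ to each edge at $v$ by a shortest chain of adjacent edges. By Cauchy–Schwarz, $(g_{0,e}-\bar g_v)^2$ is at most $l$ times the sum of $(g_{0,e'}-g_{0,e''})^2$ over the pairs $e'\sim e''$ within distance $l+1$ of $e$. Each such pair is counted for at most $Cl^4$ choices of $(e,v)$. Altogether,
$$\sum_{d(e,v)=l}\mathbb E[\Lambda_{s,v}g_{s,e}^2]\le C(1+s)\,l^5\,\mathcal E .$$
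Combining this with (17), we get
$$\Big|\mathbb E\int_0^\tau\langle\rho,Y\rangle\,ds\Big|\le Cp^{1/16}\,\mathcal E\int_0^\infty(1+s)^{C-q/8}\,ds .$$
The constants $C$ here do not depend on $q$. Fix $q$ so that the integral is at most $1$, and then take $p$ so small that the right side is at most $\mathcal E/16$. Then (18) becomes
$$\langle f,M_\tau f\rangle\ge\mathcal E/16-\kappa(\tau)|f|^2 .$$

Finally, $\Lambda_{0,v}\ge\gamma$, and $g_{0,e}^2\le2\bar g_v^{\,2}+2(g_{0,e}-\bar g_v)^2$ for $v\in e$. So $\mathbb E|g_0|^2\le C\mathcal E/\gamma$. Since $g_\tau=f$,
$$|f|^2\le2\,\mathbb E|g_0|^2+2\tau\mathcal E\le C(\gamma^{-1}+\tau)\,\mathcal E .$$
Together with Proposition 4.4, this proves the claim. $\square$

*Proof of Lemma 4.1.* Write $\operatorname{Ent}u=\mathbb E[u\ln u]-\mathbb Eu\ln\mathbb Eu$. We first derive a log-Sobolev inequality for $z$, as in [6].

Take $\tau=1/\gamma$. For small $p$, Proposition 4.6 gives $\operatorname{Hess}S_\tau\succeq c\gamma I$. The Bakry–Émery criterion [3] says that a density proportional to $e^{-H}$ with $\operatorname{Hess}H\succeq aI$, $a>0$, satisfies $\operatorname{Ent}u\le(2a)^{-1}\mathbb E[|\nabla u|^2/u]$. Start the flow from the density proportional to $e^{-S_\tau}$. By (5), $Z_0$ then has the law of $z$.

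Let $u$ be smooth and Lipschitz, with values in a compact subset of $(0,\infty)$, and let $u_s=\mathbb E_su(Z_0)$. By (7) and Cauchy–Schwarz, $|\nabla u_s|^2/u_s\le4\,\mathbb E_s[|\nabla u|^2/u]$. Itô's formula now gives
$$\operatorname{Ent}u=\operatorname{Ent}u_\tau+\frac12\int_0^\tau\mathbb E\frac{|\nabla u_s|^2}{u_s}\,ds\le\frac C\gamma\,\mathbb E\frac{|\nabla u|^2}u.\tag{19}$$

We return to the grey levels as in [4]. Let $\mu_z$ be the product law of $x$ given $z$. For $h:\Xi\to(0,\infty)$ put $u(z)=\mu_z(h)$. Then
$$\nabla u=\sum_vk_va_v\operatorname{Cov}_{\mu_z}(h,px(v)).$$
Every exponential tilt of $\mu_{v,t}$ is again of the form $\mu_{v,t'}$, and so has variance at most $1$. Hence
$$\ln\mu_z\big(e^{\langle b,\,px-\mu_z(px)\rangle}\big)\le|b|^2/2\qquad(b\in\mathbb R^V).$$
The variational formula for entropy gives $\langle b,\operatorname{Cov}_{\mu_z}(h,px)\rangle\le\operatorname{Ent}_{\mu_z}h+u|b|^2/2$. Optimizing over $b$ yields $|\nabla u|^2/u\le C\operatorname{Ent}_{\mu_z}h$. By (19),
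$$\operatorname{Ent}_\mu h=\mathbb E\operatorname{Ent}_{\mu_z}h+\operatorname{Ent}u\le\frac C\gamma\,\mathbb E\operatorname{Ent}_{\mu_z}h\le\frac C\gamma\sum_v\mathbb E\operatorname{Ent}(h\mid x_{-v}),\tag{20}$$
where $x_{-v}$ denotes all levels except $x(v)$. The last step uses tensorization of entropy for the product law $\mu_z$, and the fact that dropping $z$ from the conditioning can only increase the expected conditional entropy. By continuity, (20) holds for $h\ge0$.

One step of the Gibbs sampler maps a density $h$ with respect to $\mu$ to $h'=n^{-1}\sum_v\mathbb E[h\mid x_{-v}]$. By convexity and (20),
$$\operatorname{Ent}_\mu h'\le\operatorname{Ent}_\mu h-\frac1n\sum_v\mathbb E\operatorname{Ent}(h\mid x_{-v})\le\Big(1-\frac{c\gamma}n\Big)\operatorname{Ent}_\mu h.\tag{21}$$

It remains to bound the initial entropy independently of the weights. Normalize each $w_v$ to have sum $1$. Then $\mu(x)\ge e^{-2\beta Q^2n}\prod_vw_v(x(v))$, and an update at $v$ produces $j$ with probability at most $e^{4\beta Q^2}w_v(j)$.

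With probability at least $1-\epsilon/2$, every vertex is chosen during the first $\lceil n\ln(2n/\epsilon)\rceil$ steps. Condition on any such sequence of vertices. Applying the last bound to the final update of each vertex shows that the resulting law has density at most $e^{6\beta Q^2n}$ with respect to $\mu$. Its relative entropy is thus at most $6Q^2n$. By (21) and Pinsker's inequality, a further $C\gamma^{-1}n\ln(Qn/\epsilon)$ steps bring it within total variation distance $\epsilon/2$ of $\mu$. Since $\gamma=c/K$, the lemma follows. $\square$

Theorem 1.1 follows from Theorem 3.1 and Lemmas 3.2 and 4.1.

### 4.5 Gaussian noise

**Lemma 4.7.** *Let $c_0=\beta_0/32$. For Gaussian noise with $y\in[Q]^V$ and $\beta\le c_0(1+\alpha/Q)$,*
$$t_{\rm mix}(\epsilon)\le C(1+\beta/\alpha)\,n\ln(Qn/\epsilon).$$

*Proof.* If $\beta\le\beta_0$, apply Lemma 4.1. Suppose that $\beta>\beta_0$. Then $c_0\le\beta/2$, so the hypothesis gives $\alpha\ge Q\beta/(2c_0)$. In particular $\alpha\ge16Q\beta$ and $\alpha\ge16$.

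In (1), the weight of $y(v)+i$ divided by the weight of $y(v)$ is at most
$$e^{-\alpha i^2+8\beta Q|i|}\le e^{-\alpha i^2/2}.$$
These ratios sum over $i\ne0$ to less than $1/16$. Hence $\phi$ sets the level at $v$ to $y(v)$ whenever $\lambda\in[1/16,15/16)$, whatever the current state.

Run two copies of the chain with the same updates. After an update at $v$ they agree at $v$ if they agreed on its neighbours, and in any case they agree at $v$ with probability at least $7/8$. Each step therefore multiplies the expected number of disagreements by at most
$$1-\frac1n+\frac4n\cdot\frac18=1-\frac1{2n}.$$
The coupling inequality (see [17]) gives $t_{\rm mix}(\epsilon)\le\lceil2n\ln(n/\epsilon)\rceil$. $\square$

Theorem 1.2 follows from Theorem 3.1 and Lemmas 3.2 and 4.7.
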